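# A Safeguarded Quasi-Newton Method with Optimal Global Rate for $P_0$ Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved that a smoothing Broyden-like method for the mixed complementarity problem converges globally, and superlinearly at a BD-regular, strictly complementary solution. Their theory gives no rate without these conditions. We present a quasi-Newton method, safeguarded by nested bisection, that uses only function values. For a locally Lipschitz $P_0$ function of $n$ variables and a nonempty bounded solution set, it reduces the residual below $\tau$ with $O(\log^n(1/\tau))$ evaluations. The constant depends on the problem and grows rapidly with $n$. If the Jacobian is Lipschitz continuous and an error bound holds near the solution set, the convergence is superlinear, even at degenerate or nonisolated solutions. We also prove that the exponent $n$ is optimal in the worst case over smooth $P_0$ problems on a cube, even among randomized methods that evaluate derivatives.

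**Key words:** Mixed complementarity problem, $P_0$ function, quasi-Newton method, global rate of convergence, lower bound

## 1. Introduction

Consider a map $F:R^n\to R^n$ and a box $X=\prod_{i=1}^n[l_i,u_i]$ with $-\infty\le l_i<u_i\le\infty$. The mixed complementarity problem MCP(F) asks for $x\in X$ with

$$F(x)^T(y-x)\ge0,\qquad\forall y\in X.\tag{1.1}$$

The choices $X=R^n_+$ and $X=R^n$ give nonlinear complementarity problems and nonlinear equations, respectively. The solution set $S$ is the zero set of the residual

$$\Phi(x)=\mathrm{mid}\{x-l,\,F(x),\,x-u\},\tag{1.2}$$

where mid is the componentwise median. We call $F$ a $P_0$ function if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

The $P_0$ functions are the usual setting for the global theory of smoothing Newton methods [3, 16]. With regularization, global convergence requires only that $S$ be nonempty and bounded [6, 17, 19]. Li and Fukushima [11] dispensed with Jacobians by means of a Broyden-like update. Their method converges globally if the smoothed Jacobians are nonsingular, a level set is bounded, and $F'$ is Lipschitz continuous. It converges superlinearly if the limit is also BD-regular and strictly complementary [11, Theorems 5.1 and 5.3]. Local quasi-Newton results without strict complementarity are found in [20]. For recent quasi-Newton methods for monotone problems, see [10, 22].

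Less is known about global rates. The global linear rates of smoothing methods such as [1] rest on uniform nonsingularity conditions, and the explicit rates in [10] require monotonicity. For monotone Lipschitz problems on a bounded box in fixed dimension, cutting plane methods reach accuracy $\tau$ with $O(\log(1/\tau))$ evaluations [13]. For arbitrary Lipschitz maps and $n\ge2$, a power of $1/\tau$ is necessary [9]. We know of no earlier result that locates the $P_0$ class between these extremes.

In this paper we determine its place exactly. We construct a method that uses only values of $F$, at least halves $\|\Phi\|$ in every iteration, and has the following properties.

(i) If $F$ is a locally Lipschitz $P_0$ function and $S$ is nonempty and bounded, then the residual after $N$ evaluations is $O(\exp(-cN^{1/n}))$ for some $c>0$ (Theorem 4.1). Differentiability, bounded level sets and regularity of the solutions are not assumed.

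(ii) If, in addition, $F'$ is Lipschitz continuous and $\Phi$ provides an error bound near $S$, then the convergence is superlinear (Theorem 4.2). Neither strict complementarity nor BD-regularity is assumed.

(iii) No method improves the exponent $1/n$ uniformly over $P_0$ problems on a cube whose derivatives up to a prescribed order are bounded by one (Theorem 5.1). This includes Newton-type and randomized methods.

The main contribution is the pair (i) and (iii). There are three qualifications. The safeguard has a cost exponential in $n$. Our quasi-Newton steps use two evaluations, whereas those of [11] eventually use one. Finally, the nonsingularity hypothesis of [11] can hold for some maps that are not $P_0$ functions, and we do not treat those maps.

Nested bisection was applied to maps that are nonexpansive in the maximum norm in [18], and to $\ell_p$ contractions, with control of the inner errors, in [7]. It is not optimal for the former class [2], nor for Tarski fixed points when $n\ge3$ [8]. Result (iii) shows that it is optimal for $P_0$ functions. Our lower bound starts from the idea of the two-dimensional "herringbone" construction of Etessami, Papadimitriou, Rubinstein and Yannakakis [5]. The new step is a way to repeat that construction in every dimension while keeping all principal minors nonnegative. The local phase combines Polak's cyclic secant update [15], the active-set equations of [4], and Levenberg–Marquardt regularization under an error bound [21].

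Section 2 studies a regularized residual, and Section 3 analyzes nested bisection. Section 4 presents the quasi-Newton method and proves (i) and (ii). Section 5 proves (iii).

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Distances and Lipschitz constants refer to this norm. The Euclidean norm is $\|\cdot\|_2$, and $e_j$ is the $j$th unit vector.

## 2. A Regularized Residual and Its Properties

The median is nondecreasing in each argument and commutes with adding a common constant. Hence it changes by at most the largest change in its arguments. For $\alpha>\gamma$, the number $\mathrm{mid}\{\alpha,\beta,\gamma\}$ is the projection of $\beta$ onto $[\gamma,\alpha]$. It follows that $x-\Phi(x)\in X$, and that

$$|\mathrm{mid}\{\alpha,c\beta,\gamma\}|\ge c\,|\mathrm{mid}\{\alpha,\beta,\gamma\}|,\qquad 0<c\le1.\tag{2.1}$$

Let $R$ be so large that $X_R=X\cap[-R,R]^n=\prod_i[a_i,b_i]$ has nonempty interior. For $\epsilon\ge0$, define

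$$\Phi_R^\epsilon(x)=\mathrm{mid}\{x-a,\,F(x)+\epsilon x,\,x-b\}.$$

Then

$$\|\Phi_R^\epsilon(x)-\Phi_R^0(x)\|\le\epsilon\|x\|.\tag{2.2}$$

The $i$th component of $\Phi_R^0(x)$ is the projection of $\Phi_i(x)$ onto $[x_i-R,x_i+R]$. Therefore

$$\min\{1,\|\Phi_R^0(x)\|\}=\min\{1,\|\Phi(x)\|\}\qquad\text{if }\|x\|\le R-1.\tag{2.3}$$

The first proposition shows that regularization gives an error bound whose constant is polynomial in $1/\epsilon$. The intermediate point in its proof is a device from [6].

**Proposition 2.1** *Let $F$ be a $P_0$ function with Lipschitz constant $L\ge1$ on a box $D$. Let $0<\epsilon\le1$ and $\Psi=\Phi_R^\epsilon$. For distinct $x,y\in D$, there is an index $i$ with $x_i\ne y_i$ and*

$$|\Psi_i(x)-\Psi_i(y)|\ge\Big(\frac{\epsilon}{2L}\Big)^n\|x-y\|.\tag{2.4}$$

**Proof** Arrange the numbers $|x_i-y_i|$ as $d_1\ge\dots\ge d_n$, and put $d_{n+1}=0$ and $q=\epsilon/(2L)$. Let $j$ be the first index with $d_{j+1}\le qd_j$. Then $d_j\ge q^{n-1}\|x-y\|>0$. Let $J$ consist of the indices of the $j$ largest differences. Let $v\in D$ agree with $y$ on $J$ and with $x$ elsewhere, so that $\|v-y\|=d_{j+1}$.

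The $P_0$ property for $x$ and $v$ gives $i\in J$ with $(x_i-y_i)(F_i(x)-F_i(v))\ge0$. Suppose $x_i>y_i$; the other case is symmetric. Then

$$F_i(x)-F_i(y)\ge F_i(v)-F_i(y)\ge-Ld_{j+1}\ge-\epsilon d_j/2.$$

Since $x_i-y_i\ge d_j$, each argument of the median defining $\Psi_i$ is larger at $x$ than at $y$ by at least $\epsilon d_j/2$. Thus $\Psi_i(x)-\Psi_i(y)\ge\epsilon d_j/2\ge q^n\|x-y\|$. □

Next we locate the approximate solutions. This is a version of the stability results in [17], made uniform in $R$.

**Proposition 2.2** *Let $F$ be a locally Lipschitz $P_0$ function. Let $U\subset[-R_0,R_0]^n$, with $R_0\ge1$, be an open set that contains a solution and has no solution on its boundary. Then there is $\delta_0\in(0,1)$ such that*

*(i) $\{x\mid\|\Phi_R^\epsilon(x)\|\le\delta_0\}\subset U$ whenever $R\ge R_0+1$ and $0<\epsilon\le\delta_0/R_0$;*

*(ii) $\{x\mid\|\Phi(x)\|<\delta_0\}\subset U$.*

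*In particular, an isolated solution is the only solution.*

**Proof** Put $3\delta_0=\min\{1,\min_{\partial U}\|\Phi\|\}$ and $\Psi=\Phi_R^\epsilon$. Proposition 2.1 shows that $\Psi$ is injective. Since $x-\Psi(x)\in X_R$ for all $x$, the map $\Psi$ is proper, and it is onto by Brouwer's theorem. So $\Psi$ is a homeomorphism of $R^n$, and the set in (i) is connected. By (2.2) and (2.3), this set contains the solutions in $U$, while $\|\Psi\|\ge2\delta_0$ on $\partial U$. This proves (i).

If $\|\Phi(x)\|<\delta_0$, take $R\ge\max\{R_0,\|x\|\}+1$ and then $\epsilon$ so small that $\|\Phi_R^\epsilon(x)\|\le\delta_0$. Now (ii) follows from (i). For the last assertion, let $U$ be a small ball around the isolated solution. □

## 3. A Nested Bisection Method and Its Convergence

Fix $R\ge1$ and $\epsilon\in(0,1)$, and put

$$\Psi=\Phi_R^\epsilon,\qquad m=\big\lceil\log_2\big(2R\,\epsilon^{-(2n^2+2n+1)}\big)\big\rceil.\tag{3.1}$$

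The procedure Bisect($j$) below receives the coordinates $x_{j+1},\dots,x_n$. It returns a point of $X_R$ with these last coordinates, together with the value of $F$ there. The output of the algorithm is that of Bisect($n$).

**Algorithm 1 (Nested Bisection, Procedure Bisect($j$))**

**Step 0.** If $j=0$, evaluate $F$ at the given point and return. Otherwise, set $[\alpha,\beta]:=[a_j,b_j]$.

**Step 1.** Set $x_j:=(\alpha+\beta)/2$, and call Bisect($j-1$) to obtain a point $x$.

**Step 2.** If $\Psi_j(x)\le0$, set $\alpha:=x_j$. Otherwise, set $\beta:=x_j$.

**Step 3.** Return $x$ if Step 1 has been executed $m$ times. Otherwise, go to Step 1.

**Theorem 3.1** *Algorithm 1 uses $m^n$ evaluations of $F$. If $F$ is a $P_0$ function with Lipschitz constant $L\ge1$ on $X_R$ and $\epsilon\le1/(10L)$, then its output $y$ satisfies $\|\Phi_R^\epsilon(y)\|\le\epsilon$.*

**Proof** The count is immediate. Put

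$$\mu=(\epsilon/2L)^n,\qquad\Gamma=10L^2/\mu,\qquad w=2R\,2^{-m},\qquad\delta_j=\Gamma^jw.$$

The map $\Psi$ has Lipschitz constant $2L$ on $X_R$. We show by induction that every output $x$ of Bisect($j$) satisfies $|\Psi_i(x)|\le\delta_j$ for $i\le j$.

There is nothing to prove for $j=0$. For $j\ge1$, the induction hypothesis covers $i<j$. The final interval $[\alpha,\beta]$ contains $x_j$ and has length at most $w$. If $\alpha=a_j$, then $\Psi_j(x)\le x_j-a_j\le w$.

Otherwise, Bisect($j-1$) has returned a point $x'$ with $x'_j=\alpha$ and $\Psi_j(x')\le0$. Let $v$ be $x'$ with its $j$th coordinate replaced by $x_j$. Then $x$ and $v$ differ only in coordinates $i<j$, and for these

$$|\Psi_i(x)-\Psi_i(v)|\le2\delta_{j-1}+2Lw\le4L\delta_{j-1}.$$

Proposition 2.1 gives $\|x-v\|\le4L\delta_{j-1}/\mu$. Hence $\|x-x'\|\le5L\delta_{j-1}/\mu$, and

$$\Psi_j(x)\le\Psi_j(x')+2L\|x-x'\|\le\delta_j.$$

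The same argument at $\beta$ gives $\Psi_j(x)\ge-\delta_j$, which completes the induction.

Finally, $\epsilon\le1/(10L)$ implies $\Gamma\le\epsilon^{-2n-2}$. So $\delta_n\le\epsilon$ by (3.1). □

## 4. A Safeguarded Quasi-Newton Method

We now use Algorithm 1 to safeguard a secant method. Write $r_k=\|\Phi(x_k)\|$. Given a matrix $B_k$, define the model residual

$$\Phi_k(s)=\mathrm{mid}\{x_k+s-l,\ F(x_k)+B_ks,\ x_k+s-u\}.$$

For a parameter $\eta_k>0$, we seek a step satisfying

$$\|s\|\le r_k/\eta_k,\qquad\|\Phi_k(s)\|\le\eta_kr_k.\tag{4.1}$$

Our first candidate comes from one linear system. Let $I_l$, $I_u$ and $I_0$ be the sets of indices for which $|(x_k-l)_i|$, $|(x_k-u)_i|$ and $|F_i(x_k)|$, respectively, are at most $\sqrt{r_k}$. The candidate minimizes

$$\sum_{i\in I_l}(x_k+s-l)_i^2+\sum_{i\in I_u}(x_k+s-u)_i^2+\sum_{i\in I_0}(F(x_k)+B_ks)_i^2+\eta_k^4\|s\|_2^2.\tag{4.2}$$

**Algorithm 2 (Safeguarded Quasi-Newton Method)**

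**Step 0.** Choose $x_1\in X$ and $R\ge\|x_1\|+1$. If $X$ is bounded, take $R=1+\max_{x\in X}\|x\|$. Set $\epsilon:=1/2$ and $k:=1$.

**Step 1.** Stop if $r_k=0$. If $k=1$ or $x_k$ came from Step 4, compute every column of $B_k$ by

$$B_ke_j=(F(x_k+r_ke_j)-F(x_k))/r_k.$$

Otherwise, compute only the column $j\equiv k\pmod n$ in this way, and copy the others from $B_{k-1}$. Let $i_k$ be the iteration at which the oldest column of $B_k$ was computed, and set $\eta_k:=r_{i_k}^{1/4}$.

**Step 2.** Let $s_k$ minimize (4.2). If it violates (4.1), replace it by any solution of (4.1). If there is none, go to Step 4.

**Step 3.** If $\|\Phi(x_k+s_k)\|\le r_k/2$, set $x_{k+1}:=x_k+s_k$ and $k:=k+1$, and go to Step 1.

**Step 4.** Set $\epsilon:=\min\{\epsilon,r_k\}^2$ and call Algorithm 1 to obtain $y$. If $\|\Phi_R^\epsilon(y)\|\le\epsilon$ and $\|y\|>R-1$, set $R:=2R$. If $\|\Phi(y)\|>r_k/2$, repeat Step 4. Otherwise, set $x_{k+1}:=y$ and $k:=k+1$, and go to Step 1.

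**Remark** (i) The algorithm uses no Lipschitz constant, error bound constant or bound on $S$.

(ii) The solution set of (4.1) is a union of at most $3^n$ polyhedra, one for each choice of the arguments attaining the medians. So Step 2 is finite and needs no evaluation of $F$. Theorem 4.2 (iii) gives conditions under which the linear system alone eventually suffices.

(iii) Before a call of Algorithm 1, one may spend up to $m^n$ evaluations on another method, such as that of [11]. The call may be skipped if that method finds $y$ with $\|\Phi(y)\|\le\min\{\epsilon,r_k/2\}$. The proofs below remain valid, with a skipped call counted as regular.

Global convergence requires the following assumption.

**Assumption A** $F$ is a locally Lipschitz $P_0$ function, and $S$ is nonempty and bounded.

**Theorem 4.1** *Let Assumption A hold. Then Algorithm 2 is well defined and $r_{k+1}\le r_k/2$. It stops at a solution or generates a sequence with $\mathrm{dist}(x_k,S)\to0$. There is a constant $C$ such that, for every $\tau\in(0,1/2]$, an iterate with $\|\Phi(x_k)\|\le\tau$ is obtained within*

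$$C\log^n(1/\tau)\tag{4.3}$$

*evaluations of $F$. If $X$ is bounded, then $C$ depends only on $n$, $X$ and the Lipschitz constant of $F$ on $X$.*

**Proof** Apply Proposition 2.2 to a bounded open set $U\supset S$. Let $\epsilon_j$ be the parameter in the $j$th call of Algorithm 1, and let $\epsilon_0=1/2$. Then $\epsilon_j\le\epsilon_{j-1}^2$.

If $R\ge R_0+1$ and $\epsilon_j\le\delta_0/R_0$, Proposition 2.2 (i) shows that $R$ is not doubled. So the number of doublings is bounded, and $R\le\bar R$ throughout, for some $\bar R$. Let $L\ge1$ be a Lipschitz constant of $F$ on $X_{\bar R}$.

We say that a call is *regular* if it is not followed by a doubling and $\epsilon_j\le\min\{1/(10L),1/(4\bar R^2)\}$. The number of other calls is at most a constant $j_0$. In a regular call, Theorem 3.1 gives $\|\Phi_R^{\epsilon_j}(y)\|\le\epsilon_j$, and hence $\|y\|\le R-1$. By (2.2), (2.3) and $\epsilon_j\le r_k^2$,

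$$\|\Phi(y)\|\le\bar R\epsilon_j\le\tfrac12\sqrt{\epsilon_j}\le r_k/2.\tag{4.4}$$

Thus Step 4 always terminates, and $r_{k+1}\le r_k/2$. By Proposition 2.2 (ii), the iterates are bounded. Their accumulation points are zeros of $\Phi$, so $\mathrm{dist}(x_k,S)\to0$.

Now consider the calls made while $r_k>\tau$. Put $\ell_j=\log(1/\epsilon_j)$ and $\ell=\log(\bar R/\tau)\ge\ell_0$. Step 4 gives

$$2\ell_{j-1}\le\ell_j\le2\max\{\ell_{j-1},\ell\}.$$

If call $j-1$ was regular, then (4.4) gives $\tau<r_k\le\bar R\epsilon_{j-1}$, so that $\ell_j\le2\ell$. Consequently $\ell_j\le2^{j_0+1}\ell$ for all the calls considered.

By (3.1), call $j$ uses at most $(C_1\ell_j)^n$ evaluations, where $C_1$ depends on $n$ and $\bar R$. Since $\ell_j$ at least doubles with $j$, the calls together use at most $2(2^{j_0+1}C_1\ell)^n$ evaluations. At most $1+\max\{0,\log_2(r_1/\tau)\}$ iterations are needed, and each uses at most $n+1$ further evaluations. This proves (4.3).

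If $X$ is bounded, then $X_R=X$, the radius $R$ is never doubled, and $r_1$ is at most the diameter of $X$. All the constants then depend only on $n$, $X$ and $L$. □

For the local analysis we add an error bound.

**Assumption B** On a neighborhood of $S$, the map $F$ has a Lipschitz continuous Jacobian and $\mathrm{dist}(x,S)\le\kappa\|\Phi(x)\|$ for some constant $\kappa$.

A solution $x^*$ is strictly complementary if, for each $i$, only one of $x_i^*-l_i$, $F_i(x^*)$ and $x_i^*-u_i$ vanishes.

**Theorem 4.2** *Let Assumptions A and B hold, and let Algorithm 2 generate an infinite sequence.*

*(i) For all large $k$, the step is accepted in Step 3, the iteration uses two evaluations, and*

$$r_{k+1}\le2\,r_{k-n+1}^{1/4}\,r_k.\tag{4.5}$$

*(ii) The sequences $\{r_k\}$ and $\{\mathrm{dist}(x_k,S)\}$ tend to zero Q-superlinearly. The iterates converge to some $x^*\in S$ with R-order at least $(5/4)^{1/n}$, and Q-superlinearly if $x^*$ is isolated.*

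*(iii) If $x^*$ is isolated or strictly complementary, then the minimizer of (4.2) satisfies (4.1) for all large $k$.*

**Proof** Let $k$ be large. The constants implied by $O(\cdot)$ are independent of $k$. The indices $i_k$ are nondecreasing, and $k-n+1\le i_k\le k$. Hence $\eta_k$ is nonincreasing, $\eta_k\to0$, and $r_k\le\eta_k^4$.

Iterations $i_k,\dots,k-1$ all ended in Step 3. So, for $i_k\le i\le k$,

$$\|x_i-x_k\|\le\sum_{j=i}^{k-1}r_j/\eta_j\le2r_{i_k}/\eta_k=2\eta_k^3.$$

Each column of $B_k$ is a forward difference at such a point $x_i$, with increment $r_i\le\eta_k^4$. Therefore $\|B_k-F'(x_k)\|=O(\eta_k^3)$. For $\|s\|\le r_k/\eta_k$, this yields

$$\|\Phi(x_k+s)-\Phi_k(s)\|\le\|F(x_k+s)-F(x_k)-B_ks\|=O(\eta_k^2r_k).\tag{4.6}$$

(i) Let $\bar x_k$ be a solution nearest to $x_k$, and put $\bar s_k=\bar x_k-x_k$. Then $\|\bar s_k\|\le\kappa r_k$, and (4.6) shows that $\bar s_k$ satisfies (4.1). Thus Step 2 finds a step $s_k$. By (4.6) again,

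$$\|\Phi(x_k+s_k)\|\le\eta_kr_k+O(\eta_k^2r_k)\le2\eta_kr_k\le r_k/2.$$

The step is accepted, and (4.5) follows.

(ii) The error bound and the local Lipschitz continuity of $\Phi$ make $r_k$ and $\mathrm{dist}(x_k,S)$ comparable. By (4.5), both tend to zero Q-superlinearly. Since $\|s_k\|\le r_k^{3/4}$, the iterates converge, with $\|x_k-x^*\|=O(r_k^{3/4})$. Moreover, (4.5) implies $16r_{k+n}\le(16r_k)^{5/4}$, which gives the R-order. If $x^*$ is isolated, then $\|x_k-x^*\|=\mathrm{dist}(x_k,S)$ for large $k$.

(iii) Call one of the quantities $x_i-l_i$, $F_i(x)$, $x_i-u_i$ *active* if it vanishes at $x^*$. For large $k$, every active quantity also vanishes at $\bar x_k$. This is clear if $x^*$ is isolated. Under strict complementarity, the two inactive quantities of each index are nonzero at $\bar x_k$, so the third must vanish.

The active quantities are therefore $O(r_k)$ at $x_k$, while the others stay away from zero. So $I_l$, $I_u$ and $I_0$ select exactly the active quantities. By (4.6), the value of (4.2) at $\bar s_k$ is $O(\eta_k^4r_k^2)$, and hence at most $\eta_k^2r_k^2$.

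It follows that the minimizer $s$ satisfies $\|s\|\le r_k/\eta_k$. Also, each active argument of the median in $\Phi_k(s)$ has modulus at most $\eta_kr_k$. The inactive arguments have the same signs as at $x^*$. For each index, at least two arguments are nonnegative at $x^*$ and at least two are nonpositive. Hence $\|\Phi_k(s)\|\le\eta_kr_k$. □

Recall that $\Phi$ is BD-regular at $x^*$ if all matrices in its B-differential there are nonsingular. For a semismooth map, BD-regularity at a zero $x^*$ implies $\|x-x^*\|\le\kappa\|\Phi(x)\|$ near $x^*$ [14]. Proposition 2.2 then gives $S=\{x^*\}$. Since $\Phi$ is semismooth when $F$ is continuously differentiable, we obtain a direct counterpart of [11, Theorem 5.3].

**Corollary 4.1** *Let $F$ be a $P_0$ function with a locally Lipschitz Jacobian, and let $\Phi$ be BD-regular at a solution $x^*$. From every $x_1\in X$, Algorithm 2 obeys (4.3) and either stops at $x^*$ or converges to it Q-superlinearly. Eventually each iteration solves one $n$-dimensional linear system. Strict complementarity is not required.*

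## 5. Optimality of the Global Rate

In this section $X=[-1,1]^n$, and an integer $p\ge1$ is fixed. A *method* chooses points of $R^n$ adaptively, possibly at random, and finally outputs a point. One evaluation returns $F$ and all its partial derivatives at the chosen point.

**Theorem 5.1** *There are $c,\tau_0>0$, depending only on $n$ and $p$, with the following property. Let $0<\tau\le\tau_0$, and let a method use at most $c\log^n(1/\tau)$ evaluations. Then there is a $C^\infty$ $P_0$ function $F:R^n\to R^n$, with all partial derivatives of orders $0,\dots,p$ bounded by one, for which the output satisfies $\|\Phi(x)\|>\tau$ with probability at least $1/2$.*

The function $F$ may depend on $\tau$. The bound (4.3) is uniform on this class, so the two theorems match up to a constant factor.

The proof adds one variable at a time. A problem in $n-1$ variables is made visible only in a thin layer around a random hypersurface. Reaching that layer at a new location costs a binary search.

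For the induction we allow stronger queries. Put $Q_n=[-2,2]^n$, and let $\mathrm{res}_F(x)$ denote $\|\Phi(x)\|$ for the map $F$. A *$t$-query* at $x\in Q_n$ returns the restriction of $F$ to the ball $\{x'\in Q_n\mid\|x'-x\|\le t\}$. It is a *hit* if this ball contains a point with $\mathrm{res}_F\le t$. A $C^\infty$ map on $Q_n$ is *admissible* if its partial derivatives of orders $0,\dots,p$ are bounded by one and its Jacobian is everywhere a $P_0$ matrix, that is, has nonnegative principal minors.

**Lemma 5.1** *For each $n\ge0$ there are $A_n\ge1$ and $C_n>0$ such that the following holds for all sufficiently small $s>0$. There is a random admissible map $F$, with finitely many realizations, such that every randomized strategy making $T\le1/s$ adaptive $s^{A_n}$-queries satisfies*

$$\Pr(\text{some query is a hit})\le\frac{C_n\,E[T]}{\log^n(1/s)}.\tag{5.1}$$

**Proof** For $n=0$, the domain is a point and we may take $A_0=C_0=1$. Let $n=d+1$, and let $G$ be the random map supplied in dimension $d$ for the parameter $s^2$. Put $t=s^{2A_d}\le s^2$, and write $x=(x_1,z)$ with $z\in Q_d$. When $d=0$, there is a single node below, and terms involving $z$ are absent. All estimates are for sufficiently small $s$, with constants depending only on $n$ and $p$.

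*Construction.* Set

$$h=t^2,\quad\gamma=t^{d^2+3},\quad\omega=\gamma t,\quad\eta=\omega t^{d^2+1},\quad v=(t^d,t^{2d},\dots,t^{d^2})^T.$$

Let $m$ be the largest integer with $3^{-m}\ge6t$. Call a point $\nu\in hZ^d$ within distance $2h$ of $Q_d$ a *node*. To each node assign

$$\theta_\nu=\sum_{j=1}^m2\xi_{\nu j}3^{-j},$$

where the digits $\xi_{\nu j}$ are independent fair bits, independent of $G$.

Choose a smooth $\varphi\ge0$ supported in $[-1,1]^d$ whose integer translates sum to one. Put $\varphi_\nu(z)=\varphi((z-\nu)/h)$, and define

$$g(z)=v^Tz+\gamma\sum_\nu\theta_\nu\varphi_\nu(z),\qquad w(x)=x_1-g(z),\qquad H(z)=G(z)+\tfrac t4z.$$

Fix a smooth, odd, nondecreasing function $\psi_0$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Fix a smooth $\chi_0:R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $\psi(w)=\omega\psi_0(w/\omega)$ and $\chi(w)=\chi_0(w/\omega)$, let

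$$F(x)=\lambda\begin{pmatrix}\psi(w)\\-\psi(w)v+\eta\chi(w)H(z)\end{pmatrix}.\tag{5.2}$$

Without the factor $\lambda$, the derivatives of orders $0,\dots,p$ are bounded by $t^{-A}$ for a constant $A\ge1$. We take $\lambda=t^A$. Finally, put $t'=\lambda\eta t^2$. This is a fixed power of $s$, and we define $A_n$ by $t'=s^{A_n}$.

*The Jacobian is a $P_0$ matrix.* Put $\beta=\nabla g(z)$, $\alpha=\psi'(w)v-\eta\chi'(w)H(z)$ and $M=H'(z)$. Then

$$\lambda^{-1}F'(x)=\begin{pmatrix}\psi'&-\psi'\beta^T\\-\alpha&\alpha\beta^T+\eta\chi M\end{pmatrix}.\tag{5.3}$$

We have $|\beta_i-v_i|=O(\gamma/h)=O(t^{d^2+1})$, so $\beta_i\in[v_i/2,2v_i]$.

If $|w|\ge\omega$, then $\chi=\chi'=0$. The matrix (5.3) then has rank at most one and a nonnegative diagonal, so it is a $P_0$ matrix.

If $|w|<\omega$, then $\psi'=1$ and $|\alpha_i-v_i|=O(\eta/\omega)=O(t^{d^2+1})$. Thus $\alpha_i\in[v_i/2,2v_i]$. Let $I$ be a nonempty set of $z$-indices. Since $G'$ is a $P_0$ matrix, $\det M_{II}\ge(t/4)^{|I|}$. The principal minor of (5.3) formed by the first index together with $I$ equals $\det(\eta\chi M_{II})\ge0$, by the Schur complement formula. The minor formed by $I$ alone equals

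$$(\eta\chi)^{|I|}\det M_{II}+(\eta\chi)^{|I|-1}\beta_I^T\,\mathrm{adj}(M_{II})\,\alpha_I,\tag{5.4}$$

with the convention $0^0=1$.

Let $i$ be the smallest index in $I$. The $(i,i)$ entry of the adjugate is a principal minor of $M$ of order $|I|-1$, so it is at least $(t/4)^{d-1}$. All entries of the adjugate are $O(1)$. Every product $\beta_j\alpha_k$ with $j,k\in I$ and $(j,k)\ne(i,i)$ is at most $4v_i^2t^d$. Hence

$$\beta_I^T\,\mathrm{adj}(M_{II})\,\alpha_I\ge v_i^2\Big(\tfrac14(t/4)^{d-1}-O(t^d)\Big)>0.$$

So (5.4) is nonnegative, and $F$ is admissible.

*Small residuals pass to $G$.* We claim that, for $x\in Q_n$,

$$\mathrm{res}_F(x)\le t'\quad\Longrightarrow\quad|w(x)|\le\omega/2\ \text{ and }\ \mathrm{res}_G(z)\le t.\tag{5.5}$$

Note that $|g|\le1/2$ on $Q_d$. If $F_1(x)>t'$, then $w>0$ and $x_1>-1/2$. The first component of the residual is then at least $\min\{x_1+1,F_1(x)\}>t'$, which is impossible. The case $F_1(x)<-t'$ is symmetric.

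Thus $|F_1(x)|\le t'$, which gives $|w|\le\omega/2$ and $\chi(w)=1$. The last $d$ components of $F(x)$ now differ from $\lambda\eta H(z)$ by at most $t'$. So $\mathrm{res}_{\lambda\eta H}(z)\le2t'$, and (2.1) gives $\mathrm{res}_H(z)\le2t^2\le t/2$. Since $\|H-G\|\le t/2$ on $Q_d$, the claim follows.

*Simulation.* Given a strategy making $t'$-queries to $F$, we construct one making $t$-queries to $G$. It draws the digits itself and exposes them in order, as needed.

A query at $x=(x_1,z)$ *touches* the nodes within distance $2h$ of $z$. There are at most $K=5^d$ of them, and they determine $g$ on the queried ball because $t'\le h$. A node is *open* once all its $m$ digits are exposed. We answer the query by repeating the following rule.

(a) If a touched node is open, expose all digits of all touched nodes, and answer using (5.2).

(b) Otherwise, perform a *round*: expose the next digit of every touched node. A node opened by a round is called a *root*. For each new root, query $G$ at its projection onto $Q_d$. If the exposed digits force $w(x)\ge3\omega$, or force $w(x)\le-3\omega$, answer with the corresponding constant value of $F$.

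The answer in (b) is correct. Indeed, $\sum_i|\beta_i|\le1$, so $w$ differs from $w(x)$ by at most $2t'\le\omega$ on the ball. Hence $|w|\ge2\omega$ there, and $F$ is constant. By (5.5), such a query is not a hit.

To justify (a), observe that a node opened in (a) lies within $4h$ of a node that was already open. By induction, after $j$ queries every open node is within $4hj$ of a root. If the $j$th query is answered in (a), then the $z$-component of every point of its ball is within

$$h+2h+4h(j-1)\le4h/s\le t$$

of a root. Projecting the root onto $Q_d$ does not increase this distance. So the required values of $G$ have already been obtained. By (5.5), a hit for $F$ implies a hit for $G$.

It remains to count the roots. Before a round, the exposed digits confine each touched $\theta_\nu$ to an interval of length $3^{-j}\ge3^{1-m}$, where $j$ is its number of exposed digits. The next digit selects the lower or the upper third of this interval. Let $\bar w$ be the value of $w(x)$ obtained by replacing each touched $\theta_\nu$ by the midpoint of its interval.

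If $\bar w\ge0$ and all new digits are zero, then they force

$$w(x)\ge\gamma\,3^{1-m}/6\ge3\omega.$$

If $\bar w<0$ and all new digits are one, they force $w(x)\le-3\omega$. The unexposed digits are independent of the history. Therefore each round ends its query with conditional probability at least $2^{-K}$, and the expected number of rounds is at most $2^KE[T]$.

A round exposes at most $K$ digits, and all $m$ digits of a root are exposed in rounds. So the number $T'$ of queries to $G$ satisfies

$$E[T']\le K2^KE[T]/m.$$

Also $T'\le KT\le1/s^2$, so the induction hypothesis applies. The probability of a hit is at most

$$\frac{C_d\,K2^K\,E[T]}{m\log^d(1/s^2)}.$$

Since $m$ is at least a constant multiple of $\log(1/s)$, this proves (5.1). □

**Proof of Theorem 5.1** Choose a smooth nondecreasing $\sigma:R\to[-2,2]$ that is the identity on $[-3/2,3/2]$ and has bounded derivatives. Apply it to vectors componentwise. For the map $F$ of Lemma 5.1, put $\hat F(x)=c_0F(\sigma(x))$. Here $c_0\in(0,1]$, depending only on $n$ and $p$, makes the derivatives of orders $0,\dots,p$ bounded by one.

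The Jacobian of $\hat F$ is a $P_0$ matrix times a nonnegative diagonal matrix, and so is a $P_0$ matrix. A differentiable map on $R^n$ whose Jacobians are all $P_0$ matrices is a $P_0$ function [12]. Thus $\hat F$ belongs to the stated class.

Define $s$ by $c_0s^{A_n}=\tau$. An evaluation of $\hat F$ and its derivatives at $x$ can be answered by one $s^{A_n}$-query to $F$ at $\sigma(x)$. Add one such query for the output $x$. If $\mathrm{res}_{\hat F}(x)\le\tau\le1/2$, then $x$ is within $1/2$ of $X$, so $\sigma(x)=x$. By (2.1), $\mathrm{res}_F(x)\le s^{A_n}$, and the added query is a hit.

For sufficiently small $c$ and $\tau_0$, the total number of queries is at most $\min\{1/s,\ \log^n(1/s)/(2C_n)\}$. Lemma 5.1 then bounds the probability of success by $1/2$. The same bound holds for at least one realization of $\hat F$. □

In particular, for $n\ge2$ no Newton or quasi-Newton method has a global linear rate, measured in evaluations, that is uniform over this class.

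## 6. Conclusion

For Lipschitz $P_0$ problems on a cube in fixed dimension $n$, we have shown that $\Theta(\log^n(1/\tau))$ evaluations are necessary and sufficient in the worst case to reach residual $\tau$. Neither a fixed order of smoothness, nor access to derivatives, nor randomization changes the exponent. Algorithm 2 attains the upper bound whenever $F$ is a locally Lipschitz $P_0$ function and the solution set is nonempty and bounded. Under Assumption B it also converges superlinearly, without strict complementarity or isolatedness.

Our constants are far apart as functions of $n$, and the safeguard is mainly of theoretical interest when $n$ is large. We have not determined whether the exponent $n$ is also necessary along the iterates for a single fixed function. It would also be useful to know whether a line search smoothing method can attain the optimal rate without bisection.
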